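# A Short Proof of Optimal Noise Reduction in Dense Mixed-Membership Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities in real networks often overlap, and the Mixed-Membership Stochastic Block Model (MMSB) is a standard way to describe this. Noskov and Panov proposed the algorithm SPOC++ for estimating the connection probabilities between communities. Their main theorem bounds its error by a multiple of $\sqrt{\rho\log n/n^{1+\alpha}}$ when the graph has $n$ nodes, sparsity $\rho$ and $\Omega(n^\alpha)$ pure nodes per community. We give a short proof in which one exact identity and a three-term expansion replace the asymptotic theory of eigenvectors. The argument covers sparser graphs and yields a variant of the estimator that needs no eigenvalue gaps. It also reveals two slips in the original formulation: one sign in the algorithm should be reversed, and repeated eigenvalues must be excluded. We give an example for each.

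## 1 Introduction

Block models explain the edges of a network through a few latent communities. In the MMSB [2], a node may divide its membership among several of them.

Each node $i\in[n]$ has a vector $\theta_i$ in the probability simplex of $\mathbb R^K$, and these vectors are the rows of a matrix $\Theta$. The community matrix is $B=\rho\bar B$, where $\rho\in(0,1]$ and $\bar B\in[0,1]^{K\times K}$ is symmetric with largest entry $1$. We observe a symmetric matrix $A$ whose entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with

$$\mathbb EA=P=\Theta B\Theta^{\mathrm T}.$$

We write $W=A-P$ for the noise and $\mathcal P_k=\{i:\theta_i=e_k\}$ for the *pure* nodes of community $k$. The loss and the target rate are

$$\mathcal L(\widehat B)=\min_{\Pi}\|\widehat B-\Pi B\Pi^{\mathrm T}\|_{\mathrm F},\qquad r_n=\sqrt{\frac{\rho\log n}{n^{1+\alpha}}},$$

where $\Pi$ ranges over permutation matrices. An estimator that is undefined or has the wrong size has infinite loss.

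**Related works.** Spectral algorithms for the MMSB [8, 11, 13] look for the vertices of a simplex formed by the rows of an eigenvector matrix. Noskov and Panov [12] proposed to remove the bias of these rows and average those that lie near a vertex. Their Theorem 1 gives the rate $r_n$, which matches their lower bound up to the logarithm. Its proof uses seventeen lemmas, together with eight results from the eigenvector theory of Fan, Fan, Han and Lv [5, 6]. We know of no other proof.

Our expansion is a truncation of the "Neumann trick" of Eldridge, Belkin and Wang [4]; see [1, 3] for related entrywise analyses. For ordinary block models with $n\rho\gg\sqrt n$, Tang, Cape and Priebe [15] found the bias and limit law of a spectral estimator of $B$. Xie and Zhang [18] proved a second-order entrywise expansion for eigenvectors with separated eigenvalues and derived a bias correction from it. Liu, Wang and Wang [10] study this bias through local laws.

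**Contributions.** We prove the main theorem of [12] without using any lemma of [5, 6, 12]. Three observations shorten the argument.

1. The eigenvectors of $A$ need not be compared with those of $P$. An exact identity expresses $B$ through the empirical eigenvectors. It is a form of the classical fact that the Nyström approximation [17] is exact at full rank.
2. Only $W$ and $W^2$ need more than an operator norm bound. Bilinear forms in $W^2$ are handled by a standard use of Talagrand's inequality, so no moment calculations are required.
3. The covariance estimator inside the algorithm need not be consistent. An upper bound on its norm is enough.

The algorithm, the argument for estimating $K$, and the splitting of an average into pure and non-pure nodes come from [12].

Read literally, the theorem of [12] is false, and we make two repairs. First, we use the eigenvalue condition in the form given in [6], from which [12] quotes it. Second, we reverse one sign in the bias correction. With the printed sign we prove the bound $O(r_n+1/n)$. Proposition 1 shows what goes wrong without each repair.

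Section 2 defines the estimators, Section 3 states and proves the theorem, and Section 4 comments on the method. Appendix A proves the four lemmas, Appendix B contains the examples, and Appendix C states the standard tools.

## 2 Successive projections and averaging in MMSB

We write $X_i$ for the $i$-th row of a matrix $X$ and $\|\cdot\|$ for the Euclidean or operator norm. Let $D=\operatorname{diag}(\sum_jA_{ij})$ be the matrix of degrees.

### 2.1 Estimation of $K$, eigenvalues and vertices

Let $\widehat K$ be the number of eigenvalues of $A$ with modulus at least $2\|D\|^{1/2}\log n$. Call these eigenvalues $\mu_k$, put $\widehat L=\operatorname{diag}(\mu_k)$, and let $\widehat U$ have the corresponding orthonormal eigenvectors $\widehat u_k$ as columns. Define

$$M=\widehat U^{\mathrm T}D\widehat U,\qquad \tilde\mu_k=\Big(\frac1{\mu_k}+\frac{M_{kk}}{\mu_k^3}\Big)^{-1},\qquad \tilde L=\operatorname{diag}(\tilde\mu_k).$$

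One step of the Successive Projections Algorithm (SPA) selects a row of largest norm and projects all rows onto its orthogonal complement. Running $\widehat K$ steps on $\widehat U$ gives nodes $j_1,\dots,j_{\widehat K}$.

### 2.2 Selection of nodes for averaging

Put $\widehat W=A-\widehat U\tilde L\widehat U^{\mathrm T}$. For a regularization parameter $a>0$, define

$$\begin{aligned}
H(i,j)&=\operatorname{diag}\big(\widehat W_{it}^2+\widehat W_{jt}^2\big)_{t=1}^n-\widehat W_{ij}^2\,(e_ie_j^{\mathrm T}+e_je_i^{\mathrm T}),\\
\widehat\Sigma(i,j)&=\tilde L^{-1}\widehat U^{\mathrm T}H(i,j)\,\widehat U\tilde L^{-1},\\
\widehat T_{ij}&=(\widehat U_i-\widehat U_j)\big(\widehat\Sigma(i,j)+aI\big)^{-1}(\widehat U_i-\widehat U_j)^{\mathrm T}.
\end{aligned}$$

Given a threshold $t_n$, let $\mathcal I_k=\{j:\widehat T_{j_kj}<t_n\}$. For a matrix $X$ with $n$ rows, $\operatorname{avg}(X)$ is the matrix whose $k$-th row is the mean of $X_j$ over $j\in\mathcal I_k$.

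### 2.3 Resulting estimators

For a sign $s=\pm1$, set

$$\tilde U_{ik}=\widehat U_{ik}\Big(1-\frac{D_{ii}-\frac32M_{kk}}{\mu_k^2}\Big)+s\sum_{l\ne k}\widehat U_{il}\,\frac{\tilde\mu_l}{\tilde\mu_l-\mu_k}\,\frac{M_{lk}}{\mu_k^2}.\tag{1}$$

SPOC++ returns

$$\widehat B_s=\widehat F\tilde L\widehat F^{\mathrm T},\qquad \widehat F=\operatorname{avg}(\tilde U).$$

The formula printed in [12] has $s=-1$. The sign that cancels the bias is $s=+1$, in agreement with [18, Theorem 3.1].

We have also resolved four evident misprints in the pseudocode of [12]. SPA maximizes the norm, eigenvalues are thresholded in modulus, the first denominator in (1) has index $k$, and selection uses the regularized statistic.

Our proof passes through a simpler estimator. Let

$$V=\widehat U-D\widehat U\widehat L^{-2},\qquad S=\widehat L+\widehat L^{-1}M+M\widehat L^{-1},$$

and define

$$\widehat B_\star=\widehat GS\widehat G^{\mathrm T},\qquad \widehat G=\operatorname{avg}(V).$$

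## 3 Provable guarantees

### 3.1 Sketch of the proof

**Step 1. An exact identity.** Put $G=B\Theta^{\mathrm T}\widehat U\widehat L^{-1}$ and $N=\widehat U^{\mathrm T}W\widehat U$. Then

$$B=G\,\widehat L(\widehat L-N)^{-1}\widehat L\,G^{\mathrm T}.\tag{2}$$

Iterating the eigenvalue equation and replacing $W^2$ by $D$ gives both $V\approx\Theta G$ and $\widehat L(\widehat L-N)^{-1}\widehat L\approx S$.

**Step 2. Selection and averaging.** Up to constant factors, $\widehat T_{ij}$ is a rescaled squared distance between rows of $\widehat U$. Hence $\mathcal I_k$ contains $\mathcal P_k$ and few other nodes. It follows that $\widehat G\approx G$ and $\widehat B_\star\approx B$.

**Step 3. Comparison.** A calculation with $K\times K$ matrices shows that $\widehat B_{+}-\widehat B_\star$ is negligible.

### 3.2 Main result

The number $K$ is fixed, and no constant below depends on $n$. We number the conditions as in [12].

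**Condition 1.** The smallest singular value of $\bar B$ is at least a positive constant.

**Condition 2.** $\rho\ge n^{-1/2}\log n$.

For large $n$, this is weaker than the assumption in [12] that $\rho>n^{-c}$ with $c<1/3$.

**Condition 3.** The nonzero eigenvalues $\lambda_1,\dots,\lambda_K$ of $P$ satisfy $|\lambda_k-\lambda_l|\ge c_0n\rho$ for all $k\ne l$ and some $c_0>0$.

Condition 1 of [6] requires $|\lambda_k|/|\lambda_l|$ to stay away from $1$ unless $\lambda_k=-\lambda_l$. This implies Condition 3, because $|\lambda_k|\asymp n\rho$ by Lemma 2. In [12] the exception is printed as $\lambda_k=\lambda_l$. That would admit repeated eigenvalues, although the proof of Lemma 2 there uses the gap above. We do not need the accompanying assumption that the largest degree variance diverges.

**Condition 4.** $\lambda_{\min}(\Theta^{\mathrm T}\Theta)\ge c_1n$ and $\min_k|\mathcal P_k|\ge c_1n^\alpha$ for some $c_1>0$ and $\alpha\in(0,1]$.

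**Condition 5.** For each $\delta>0$ there is $C_\delta$ such that, for all large $n$ and all $k$,

$$\#\Big\{j\notin\mathcal P_k:\ \|\theta_j-e_k\|\le\delta\sqrt{\log n/(n\rho)}\Big\}\le C_\delta n^{\alpha/2}.$$

**Theorem 1.** *Assume Conditions 1, 2, 4 and 5, and let $a\asymp n^{-2}\rho^{-1}$. For each $\varepsilon>0$ there is $C_0$ with the following property. If $t_n=C_t\log n$ with a constant $C_t\ge C_0$, then there are $C_B$ and $n_0$ such that for $n>n_0$, with probability at least $1-n^{-\varepsilon}$:*

*(i) $\mathcal L(\widehat B_+)<C_Br_n$ if Condition 3 holds;*

*(ii) $\mathcal L(\widehat B_-)<C_B(r_n+1/n)$ if Condition 3 holds;*

*(iii) $\mathcal L(\widehat B_\star)<C_Br_n$, whether or not Condition 3 holds.*

Part (i) is Theorem 1 of [12] after the two repairs. Part (ii) gives the same rate for the printed sign whenever $\rho\log n\gtrsim n^{\alpha-1}$. Under the sparsity assumption of [12], this includes every $\alpha\le2/3$. It includes every $\alpha$ when $\rho\gtrsim1/\log n$.

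**Proposition 1.** *Each of the following occurs in a model that satisfies the conditions of [12], as printed, with $\alpha=1$. Here $a\asymp n^{-2}\rho^{-1}$ and $t_n=C_t\log n$.*

*(a) Condition 3 holds and $r_n=o(1/n)$, but for every sufficiently large $C_t$ we have $\mathcal L(\widehat B_-)\gtrsim1/n$ with probability tending to one.*

*(b) $P$ has a repeated nonzero eigenvalue, and for either sign and every $C_t>0$ we have $\mathcal L(\widehat B_s)\gtrsim\log^{-3}n$ with probability tending to one.*

The proof is in Appendix B. It is not needed for Theorem 1.

### 3.3 Proof of Theorem 1

From now on $n$ is large, and $X=O(b)$ means $\|X\|\lesssim b$. Implicit constants may depend on $\varepsilon$, $K$ and the constants in the assumptions. Those in bounds involving the sets $\mathcal I_k$ may also depend on $C_t$. Put

$$d=n\rho,\qquad \eta=\sqrt{\log n/d},\qquad \gamma=\eta/\sqrt n.$$

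Then $d\gamma=\sqrt{\rho\log n}$ and $r_n=d\gamma\,n^{-(1+\alpha)/2}$. Condition 2 gives $\eta\to0$ and

$$d^{-2}\le\eta/d\le\eta^3\le\gamma.\tag{3}$$

We work on the event of Lemma 1, after which the argument is deterministic. By Lemma 2, $\widehat K=K$, $|\mu_k|\asymp d$ and $M=O(d)$, so $S=\widehat L+O(1)$. We order the nodes $j_k$ as in Lemma 4, which does not affect the loss.

**Averaging.** Let $R=V-\Theta G$. Lemma 3 gives $G=O(n^{-1/2})$, $R_j=O(\gamma)$ and $\sum_{j\in\mathcal P_k}R_j=O(\gamma|\mathcal P_k|^{1/2})$. By Lemma 4, $\mathcal I_k$ consists of $\mathcal P_k$ and $O(n^{\alpha/2})$ other nodes, each with $\theta_j-e_k=O(\eta)$. Therefore

$$\sum_{j\in\mathcal I_k}(V_j-G_k)=\sum_{j\in\mathcal P_k}R_j+\sum_{j\in\mathcal I_k\setminus\mathcal P_k}\big(R_j+(\theta_j-e_k)^{\mathrm T}G\big)=O\big(\gamma|\mathcal P_k|^{1/2}+\gamma n^{\alpha/2}\big).$$

Dividing by $|\mathcal I_k|\ge|\mathcal P_k|\gtrsim n^\alpha$ gives $\widehat G=G+O(\gamma n^{-\alpha/2})$. Lemma 3 also gives $B=GSG^{\mathrm T}+O(d\gamma/n)$, so

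$$\widehat B_\star-B=O\big(\gamma n^{-\alpha/2}\cdot d\cdot n^{-1/2}+d\gamma/n\big)=O(r_n).$$

This proves (iii).

**Comparison.** Formula (1) says that $\tilde U=V+\widehat U\Gamma$, where

$$\Gamma_{kk}=\frac{3M_{kk}}{2\mu_k^2},\qquad \Gamma_{lk}=s\,\frac{\tilde\mu_l}{\tilde\mu_l-\mu_k}\,\frac{M_{lk}}{\mu_k^2}\quad(l\ne k).\tag{4}$$

Assume Condition 3. By Lemma 2, $|\mu_l-\mu_k|\gtrsim d$ for $l\ne k$, and $\tilde\mu_k=\mu_k-M_{kk}/\mu_k+O(1/d)$. Thus $\Gamma=O(1/d)$ and

$$(I+\Gamma)\tilde L(I+\Gamma)^{\mathrm T}=\tilde L+\Gamma\widehat L+\widehat L\Gamma^{\mathrm T}+O(1/d).$$

Up to $O(1/d)$, the diagonal entries of this matrix are $\mu_k+2M_{kk}/\mu_k=S_{kk}$, and the off-diagonal entries are

$$\frac{sM_{lk}}{\mu_l-\mu_k}\Big(\frac{\mu_l}{\mu_k}-\frac{\mu_k}{\mu_l}\Big)=sM_{lk}\Big(\frac1{\mu_k}+\frac1{\mu_l}\Big)=sS_{lk}.$$

By Lemma 3, $\operatorname{avg}(\widehat U)=\widehat G+O(n^{-1/2}d^{-1})$, so $\widehat F=\widehat G(I+\Gamma)+O(n^{-1/2}d^{-2})$. Writing $S^{\rm off}$ for the off-diagonal part of $S$, we obtain

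$$\widehat B_s=\widehat B_\star+(s-1)\,\widehat GS^{\rm off}\widehat G^{\mathrm T}+O\big(1/(nd)\big).\tag{5}$$

By (3), $1/(nd)\le d\gamma/n\le r_n$. The middle term vanishes for $s=+1$ and is $O(1/n)$ for $s=-1$. This proves (i) and (ii). $\square$

## 4 Discussion

Eigenvalue gaps enter the proof only because (1) divides by them. These denominators cancel to leading order in $\widehat B_+$, and $\widehat B_\star$ avoids them altogether. Condition 2 is exactly the inequality $\eta^3\le\gamma$, which lets us bound the cubic remainder by an operator norm. Sparser graphs would require control of further terms. Like [12], we do not track the dependence on $K$.

## Appendix A. Proofs for Theorem 1

Throughout this appendix we assume Conditions 1, 2, 4 and 5 and $a\asymp1/(nd)$.

### A.1 Concentration of the noise

Let $\mathcal Z$ be the set of columns of $\Theta/\sqrt n$. Let $\mathcal X$ consist of $\mathcal Z$, the coordinate vectors $e_1,\dots,e_n$, and the vectors $|\mathcal P_k|^{-1/2}\mathbf 1_{\mathcal P_k}$. All these vectors are deterministic and have norm at most $1$.

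**Lemma 1.** *With probability at least $1-n^{-\varepsilon}$, we have $\|W\|+\|D-\mathbb ED\|\lesssim d\eta$ and*

$$x^{\mathrm T}Wz=O(d\gamma),\qquad x^{\mathrm T}(W^2-D)z=O(d^2\gamma)\qquad\text{for all }x\in\mathcal X,\ z\in\mathcal Z.\tag{6}$$

*Proof.* We prove $O(n)$ bounds, each with failure probability at most $n^{-\varepsilon-2}$, and take a union bound. The matrices

$$\mathbb ED=\operatorname{diag}\Big(\sum_jP_{ij}\Big),\qquad \mathbb EW^2=\operatorname{diag}\Big(\sum_jP_{ij}(1-P_{ij})\Big)$$

have norm at most $d$, and their difference has norm at most $d\rho$. Bernstein's inequality bounds $\|W\|$ and each $|D_{ii}-\mathbb ED_{ii}|$ by $O(\sqrt{d\log n})=O(d\eta)$.

Next, $x^{\mathrm T}Wz$ is a sum over $i\le j$ of independent centered terms. They are bounded by $2/\sqrt n$ and have total variance at most $2\rho$. Bernstein's inequality gives the bound $O(\sqrt{\rho\log n}+\log n/\sqrt n)=O(d\gamma)$.

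Finally, fix $v$ with $\|v\|\le2$. The function $f=\|(A-P)v\|$ is convex and $2\sqrt2$-Lipschitz in $(A_{ij})_{i\le j}$. Let $m$ be its median. Talagrand's inequality gives $|f-m|\lesssim\sqrt{\log n}$ with the required probability. Integrating the same tail bound gives

$$|m-(\mathbb Ef^2)^{1/2}|\le(\mathbb E(f-m)^2)^{1/2}\lesssim1.$$

Since $\mathbb Ef^2\le4d$, it follows that $v^{\mathrm T}(W^2-\mathbb EW^2)v=f^2-\mathbb Ef^2=O(\sqrt{d\log n})$. Taking $v=x\pm z$ and subtracting, we get

$$x^{\mathrm T}(W^2-\mathbb EW^2)z=O(d\eta).\tag{7}$$

Hence $x^{\mathrm T}(W^2-D)z=O(d\eta+d\rho)$. This is $O(d^2\gamma)$, because $\eta\le d\gamma$ by (3) and $\rho\le\sqrt{\rho\log n}=d\gamma$. $\square$

The remaining lemmas hold on this event, which we take to include (7).

### A.2 Eigenvalues and the number of communities

**Lemma 2.** *We have $\widehat K=K$, $|\lambda_k|\asymp d$ and, after ordering, $\mu_k=\lambda_k+O(d\eta)$. Moreover, $D$ and $M$ are $O(d)$, and $\tilde\mu_k=\mu_k-M_{kk}/\mu_k+O(1/d)$.*

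*Proof.* By Condition 4 and $\|\Theta\|_{\mathrm F}^2\le n$, the singular values of $\Theta$ are of order $\sqrt n$. Together with Condition 1, this gives $|\lambda_k|\asymp d$. By Weyl's inequality, $K$ eigenvalues of $A$ equal $\lambda_k+O(d\eta)$, and the others are $O(d\eta)=O(\sqrt{d\log n})$.

The norm of $A$ is at most its largest row sum, so $d\lesssim\|A\|\le\|D\|\lesssim d$. The cutoff defining $\widehat K$ is therefore of order $\sqrt d\log n$, and it separates the two groups of eigenvalues. The last claim follows by expanding $\tilde\mu_k=\mu_k(1+M_{kk}/\mu_k^2)^{-1}$. $\square$

### A.3 The identity and the expansion

Recall that $G=B\Theta^{\mathrm T}\widehat U\widehat L^{-1}$ and $N=\widehat U^{\mathrm T}W\widehat U$.

**Lemma 3.**

*(a) $\Theta G=\widehat U+O(\eta)$, and all singular values of $G$ are of order $n^{-1/2}$.*

*(b) $x^{\mathrm T}(V-\Theta G)=O(\gamma)$ for all $x\in\mathcal X$.*

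*(c) $\widehat U_i=V_i+O(n^{-1/2}d^{-1})=\theta_i^{\mathrm T}G+O(\gamma)$ for all $i$.*

*(d) $B=GSG^{\mathrm T}+O(d\gamma/n)$.*

*Proof.* (a) Let $y_k=P\widehat u_k/\mu_k$ be the $k$-th column of $\Theta G$. The equation $A\widehat u_k=\mu_k\widehat u_k$ reads $\widehat u_k=y_k+W\widehat u_k/\mu_k$, where $W/\mu_k=O(\eta)$. Substituting it into itself gives

$$\widehat u_k=y_k+O(\eta)=y_k+\frac{Wy_k}{\mu_k}+O(\eta^2)=y_k+\frac{Wy_k}{\mu_k}+\frac{W^2y_k}{\mu_k^2}+O(\eta^3).\tag{8}$$

By the first equality, the singular values of $\Theta G$ are $1+O(\eta)$. Those of $\Theta$ are of order $\sqrt n$, so (a) follows.

In particular, each $y_k$ is a linear combination of the vectors in $\mathcal Z$ with bounded coefficients. By bilinearity, (6) remains true when $z$, or both $x$ and $z$, are replaced by such vectors, even though they depend on $W$.

(b) Multiply the last expansion in (8) by $x^{\mathrm T}$. By (6) and (3),

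$$x^{\mathrm T}\widehat u_k=x^{\mathrm T}y_k+\mu_k^{-2}x^{\mathrm T}Dy_k+O(\gamma).$$

Replacing $Dy_k$ by $D\widehat u_k$ changes the right-hand side by $O(\eta/d)=O(\gamma)$. This is (b).

(c) Taking $x=e_i$ gives $V_i=\theta_i^{\mathrm T}G+O(\gamma)=O(n^{-1/2})$. It remains to use $\widehat U_{ik}=V_{ik}(1-D_{ii}/\mu_k^2)^{-1}$ and $1/d\le\eta$.

(d) Insert the middle expansion of (8) on both sides of $N_{kl}=\widehat u_k^{\mathrm T}W\widehat u_l$:

$$N_{kl}=y_k^{\mathrm T}Wy_l+\Big(\frac1{\mu_k}+\frac1{\mu_l}\Big)y_k^{\mathrm T}W^2y_l+O(d\eta^3).$$

By (6), $y_k^{\mathrm T}Wy_l=O(d\gamma)$ and $y_k^{\mathrm T}W^2y_l=M_{kl}+O(d^2\gamma+d\eta)$. With (3), this gives $\widehat L+N=S+O(d\gamma)$. In particular, $N=O(1+d\gamma)$.

From the definition of $G$,

$$G^{\mathrm T}B^{-1}G=\widehat L^{-1}\widehat U^{\mathrm T}P\widehat U\widehat L^{-1}=\widehat L^{-1}(\widehat L-N)\widehat L^{-1}.$$

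Inverting both sides proves (2). The middle factor in (2) is

$$\widehat L(\widehat L-N)^{-1}\widehat L=\widehat L+N+N(\widehat L-N)^{-1}N.$$

Since $\|N\|\le\|W\|\lesssim d\eta$, the last term is $O(\eta\|N\|)=O(\eta+d\gamma)=O(d\gamma)$. The middle factor is thus $S+O(d\gamma)$, and (d) follows from $G=O(n^{-1/2})$. $\square$

### A.4 The selected sets

**Lemma 4.** *The nodes $j_1,\dots,j_K$ can be ordered so that the following holds for all $k$. For any constant $C_t>0$, every $j\in\mathcal I_k$ satisfies $\theta_j-e_k=O(\eta)$, and $|\mathcal I_k\setminus\mathcal P_k|\lesssim n^{\alpha/2}$. If $C_t$ is at least a suitable constant $C_0$, then also $\mathcal P_k\subset\mathcal I_k$.*

*Proof.* Lemma 3 gives $\widehat U_i=O(n^{-1/2})$, so

$$\|\widehat W_i\|\le\sqrt{D_{ii}}+\|\widehat U_i\|\,\|\tilde L\|\lesssim\sqrt d.$$

For any $w\in\mathbb R^n$, the inequality $2|w_iw_j|\le w_i^2+w_j^2$ shows that

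$$0\le w^{\mathrm T}H(i,j)w\le2\sum_t(\widehat W_{it}^2+\widehat W_{jt}^2)w_t^2\lesssim d\,\|w\|_\infty^2.$$

Take $w=\widehat U\tilde L^{-1}v$ for a unit vector $v$, so that $\|w\|_\infty\lesssim n^{-1/2}d^{-1}$. We find that $\widehat\Sigma(i,j)$ is positive semidefinite with norm $O(1/(nd))$. Since $a\asymp1/(nd)=\gamma^2/\log n$, we have, uniformly in $i$ and $j$,

$$\widehat T_{ij}\asymp\gamma^{-2}\,\|\widehat U_i-\widehat U_j\|^2\log n.\tag{9}$$

By Lemma 3, the rows of $\widehat U$ are within $O(\gamma)$ of those of $\Theta G$, the condition number of $G$ is bounded, and $\gamma=o(\sigma_{\min}(G))$. The stability of SPA (Appendix C) therefore gives $\widehat U_{j_k}=G_k+O(\gamma)$ after ordering. Hence

$$\widehat U_j-\widehat U_{j_k}=(\theta_j-e_k)^{\mathrm T}G+O(\gamma).\tag{10}$$

If $j\in\mathcal P_k$, then (9) and (10) give $\widehat T_{j_kj}<C_0\log n$ for some $C_0$ independent of $C_t$. If $j\in\mathcal I_k$, they give $(\theta_j-e_k)^{\mathrm T}G=O(\gamma)$, so $\theta_j-e_k=O(\eta)$. Condition 5 then bounds $|\mathcal I_k\setminus\mathcal P_k|$. $\square$

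## Appendix B. Proof of Proposition 1

In both examples all nodes are pure and the communities have equal sizes. The conditions of [12] are immediate from the parameters and eigenvalues given below. We work on the event of Lemma 1 with $\varepsilon=1$. Since $\Theta^{\mathrm T}\Theta=(n/K)I$, Lemma 3(a) shows that all singular values of $G$ equal $\sqrt{K/n}\,(1+O(\eta))$.

### B.1 The sign

Take $K=2$, $\rho=n^{-1/4}$ and $\bar B=\frac15\begin{pmatrix}5&2\\2&2\end{pmatrix}$. Then $r_n=o(1/n)$.

The nonzero eigenvalues of $P$ are $3d/5$ and $d/10$. Their unit eigenvectors $u_1,u_2$ are proportional to $\Theta(2,1)^{\mathrm T}$ and $\Theta(1,-2)^{\mathrm T}$. The expected degrees in the two communities are $7d/10$ and $2d/5$, so $u_1^{\mathrm T}(\mathbb ED)u_2=3d/25$. The Davis–Kahan theorem gives $\widehat u_k=\pm u_k+O(\eta)$, and hence

$$|S_{12}|\to\Big(\frac53+10\Big)\frac3{25}=\frac75.$$

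For $C_t\ge C_0$, Section 3.3 gives $\widehat B_\star=B+O(r_n)$ and $\widehat G=G+o(n^{-1/2})$. Then (5) yields

$$n\|\widehat B_--B\|_{\mathrm F}\to2\cdot2\cdot\sqrt2\cdot\frac75>0.$$

Swapping the labels gives an error of order $\rho$, which is larger. This proves (a).

The size of $C_t$ was used only to ensure $\mathcal P_k\subset\mathcal I_k$, which is also how the threshold is chosen in [12]. In this example we make no claim about thresholds that discard pure nodes.

### B.2 Repeated eigenvalues

Take $K=3$ and $B=(I+bb^{\mathrm T})/8$ with $b=(1,1,2)^{\mathrm T}$, so that $d\asymp n$. With $\lambda=n/24$, the nonzero eigenvalues of $P$ are $7\lambda,\lambda,\lambda$, and the expected degrees are $5\lambda,5\lambda,9\lambda$.

Let $U_0$ have unit columns proportional to $\Theta(1,-1,0)^{\mathrm T}$ and $\Theta(1,1,-1)^{\mathrm T}$. They span the eigenspace of $\lambda$, and

$$U_0^{\mathrm T}(\mathbb ED)U_0=\lambda\operatorname{diag}(5,19/3).$$

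By the Davis–Kahan theorem, $(\widehat u_2,\widehat u_3)=U_0Q+O(\eta)$ for an orthogonal $2\times2$ matrix $Q$. The product of the two entries in any row or column of $Q$ has the same modulus, which we call $q$. Thus $|M_{23}|=\frac43\lambda q+O(n\eta)$.

We first show that $q$ is not too small. Put $Z=U_0^{\mathrm T}(W+\mathbb EW^2/\lambda)U_0$, which is $O(\sqrt{\log n})$ by (6). For $k=2,3$, the eigenvalue equation and (8) give

$$(\mu_k-\lambda)U_0^{\mathrm T}\widehat u_k=U_0^{\mathrm T}W\widehat u_k=U_0^{\mathrm T}(W+W^2/\mu_k)y_k+O(\eta\log n).$$

The columns of $(y_2,y_3)-U_0Q$ lie in the range of $\Theta$ and are $O(\eta)$. By (6) and (7), the two right-hand sides therefore form the matrix $ZQ+O(\eta\log n)$. It follows that $\Delta=\operatorname{diag}(\mu_2-\lambda,\mu_3-\lambda)$ is $O(\sqrt{\log n})$ and that $Z=Q\Delta Q^{\mathrm T}+O(\eta\log n)$. In particular,

$$|Z_{12}|\lesssim q\sqrt{\log n}+\eta\log n.$$

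Up to a deterministic shift, $Z_{12}$ is a sum of independent centered terms of size $O(1/n)$ with total variance of order $1$. By the Berry–Esseen theorem, $|Z_{12}|\ge(\log n)^{-1/2}$ with probability tending to one, and then $q\gtrsim1/\log n$. We also have $|\tilde\mu_3-\mu_2|\lesssim\sqrt{\log n}$. So either the estimator is undefined, or (4) gives $|\Gamma_{32}|\gtrsim\log^{-3/2}n$.

For any $C_t>0$ we have $j_k\in\mathcal I_k$, and Lemma 4 gives $\mathcal I_k\subset\mathcal P_k$. By Lemma 3(c),

$$\operatorname{avg}(\widehat U)=G+O(\gamma),\qquad \widehat F=\operatorname{avg}(\widehat U)\big(I+\Gamma+O(1/n)\big).$$

Since $\Gamma_{kk}\ge0$, every column of $I+\Gamma$ has norm at least $1$, and the second has squared norm at least $1+\Gamma_{32}^2$. All $\tilde\mu_k$ are positive, so

$$\operatorname{tr}\widehat B_s=\sum_k\tilde\mu_k\|\widehat Fe_k\|^2\ge(1-O(\eta))\,\frac{9+\Gamma_{32}^2}{8}.$$

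As $\operatorname{tr}(\Pi B\Pi^{\mathrm T})=9/8$ for every $\Pi$, the loss is at least a constant multiple of $\log^{-3}n$. This proves (b). $\square$

## Appendix C. Tools

**Bernstein's inequality** [16, Theorem 6.1.1]. Let $X_i$ be independent centered symmetric $m\times m$ matrices with $\|X_i\|\le b$, and put $\sigma^2=\|\sum_i\mathbb EX_i^2\|$. Then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).$$

The scalar case is $m=1$.

**Talagrand's inequality** ([14]; [9, Corollary 4.10]). Let $\xi$ have independent coordinates in $[0,1]$, let $f$ be convex and $1$-Lipschitz in the Euclidean norm, and let $m$ be a median of $f(\xi)$. Then $\mathbb P(|f(\xi)-m|\ge t)\le4e^{-t^2/4}$.

**Weyl's inequality.** For symmetric $P$ and $W$, the $k$-th largest eigenvalues of $P$ and $P+W$ differ by at most $\|W\|$.

**Stability of SPA** [7, Theorem 3]. For all $K$ and $\kappa$ there are $c,C>0$ with the following property. Let $G\in\mathbb R^{K\times K}$ have condition number at most $\kappa$, and let the rows of $\Theta$ lie in the probability simplex and include all its vertices. If

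$$\max_i\|X_i-\theta_i^{\mathrm T}G\|\le\tau\le c\,\sigma_{\min}(G),$$

then the $K$ indices that SPA selects from $X$ can be ordered so that $\|X_{j_k}-G_k\|\le C\tau$ for all $k$. The case $K=1$ is trivial.

The last two tools are used only in Appendix B.

**Davis–Kahan theorem** [19, Theorem 2]. Suppose $r$ consecutive eigenvalues of $P$ are at distance at least $g$ from the rest of its spectrum. Let $U_0$ and $\widehat U_0$ contain orthonormal eigenvectors of $P$ and $P+W$ for the eigenvalues in these positions. Then $\|\widehat U_0-U_0Q\|_{\mathrm F}\le\sqrt{8r}\,\|W\|/g$ for some orthogonal $Q$.

**Berry–Esseen theorem.** Consider a sum of independent centered variables bounded by $b$, with total variance $\sigma^2$. Its distribution function is uniformly within $Cb/\sigma$ of that of $\mathcal N(0,\sigma^2)$, where $C$ is an absolute constant.
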